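\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\eset}{\emptyset}

\begin{document}

\title{Preference-based Teaching of Polynomial Threshold Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The preference-based teaching dimension (PBTD) of halfspaces in $\R^d$ is
bounded independently of $d$. We ask what remains of this phenomenon for
sets defined by a polynomial inequality of fixed degree $m\ge2$. Counting
parameters suggests that about $d^{m-1}$ examples are needed. We prove that
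the PBTD is $\Theta(d^{m-1})$ for even $m$, but only $\Theta(d^{m-2})$ for
odd $m$. Up to a constant factor, cubics are therefore as easy to teach as
quadrics. For sets with a non-singular boundary, the PBTD is
$\Theta(d^{\lfloor m/2\rfloor})$, and for ellipsoids it equals $d+1$. The
teachers that beat the parameter count use a well-ordering of the continuum
and are necessarily discontinuous. The lower bounds for non-singular sets
rest on a Baire category argument, and no countable subclass witnesses them.
\end{abstract}

\section{Introduction}

In the model of preference-based teaching, due to Gao, Ries, Simon and
Zilles~\cite{GRSZ}, a concept is communicated as follows:
\begin{itemize}
\item A concept class $\cL$ and a preference order on $\cL$ are fixed in
advance.
\item The teacher selects a few examples and labels them according to the
target.
\item The student outputs her favorite among the concepts that fit these
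labels.
\end{itemize}
The number of examples required in the worst case, under the best order, is
denoted by $\PBTD(\cL)$. The model satisfies the criterion of Goldman and
Mathias~\cite{GM} for the absence of coding tricks, and it was designed with
infinite classes in mind. One of the main results of~\cite{GRSZ} is that six
examples suffice for any halfspace in $\R^d$, whatever the value of $d$.
Dimension-free bounds are also known for balls, for boxes, and for certain
disjoint unions of such objects~\cite{GRSZ,GKRSZ}.

These results suggest a simple explanation. A halfspace, a ball or a box has
$O(d)$ real parameters, and each example carries $d$ real numbers. Is the
PBTD of a geometric class, then, essentially its number of parameters divided
by $d$? The natural test case is the class $\cP_{d,m}$ of \emph{polynomial
threshold sets} $\{x\in\R^d: w(x)\ge0\}$ with $\deg w\le m$, along with the
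subclass $\cS_{d,m}$ of \emph{smooth} sets, for which $w$ has no singular
real zero. For fixed $m$, both classes have $\Theta(d^m)$ parameters, so the
predicted value is $\Theta(d^{m-1})$.

We determine the order of growth for both classes and every $m\ge2$. The
prediction turns out to be wrong for most of them. Our results are as
follows.

(i) $\PBTD(\cP_{d,m})=\Theta(d^{2\lfloor m/2\rfloor-1})$, see
Section~\ref{sec:all}. For $m=2,3,4,5,6,7,\ldots$, the exponents are
$1,1,3,3,5,5,\ldots$ Passing from an even degree to the next odd one thus
costs only a constant factor.

(ii) $\PBTD(\cS_{d,m})=\Theta(d^{\lfloor m/2\rfloor})$, see
Section~\ref{sec:smooth}. The number of examples is at most of the order of
the square root of the number of parameters.

(iii) The PBTD of ellipsoids in $\R^d$ is exactly $d+1$, see
Section~\ref{sec:lower}. For balls, the value is $2$~\cite{GRSZ}.

(iv) Every countable subclass of $\cS_{d,m}$ has a PBTD of $O(1)$. The lower
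bounds in (ii) and (iii) are therefore out of reach of the general method
of~\cite{GRSZ}, which exhibits a hard finite subclass. We introduce a method
that applies to arbitrary preference orders on a continuum of concepts.

(v) A teacher whose examples depend continuously on the target does need
$\Omega(d^{m-1})$ examples. Our optimal teachers for cubics and for smooth
sets escape this bound by exploiting the infinite precision of real examples.
This is a form of coding that the Goldman--Mathias criterion permits, and (i)
and (ii) show how much can be gained from it.

The closest earlier work on teaching polynomial classifiers concerns fixed
learning algorithms. Kumar, Zhang, Singla and Chen~\cite{KZSC}, building
on~\cite{LZ}, obtain the bound $\Theta(d^m)$ for the perceptron with a
homogeneous polynomial kernel, under a non-degeneracy assumption on the
target. Regularized kernel learners are treated in~\cite{QLSZY}. We are not
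aware of earlier work on the PBTD of $\cP_{d,m}$ or $\cS_{d,m}$ for $m\ge2$.
Well-orderings have been used for compressing samples by Ben-David et
al.~\cite{BHMSY}, in a problem whose answer depends on the size of the
continuum. All results below are theorems of ZFC.

\section{Basic Definitions and Facts}\label{sec:def}

A \emph{concept class} is a family $\cL$ of subsets of a set $\cX$, and a
\emph{sample} is a finite subset of $\cX\times\{-,+\}$. A concept is
\emph{consistent} with a sample if it contains all positive and none of the
negative examples. We have $\PBTD(\cL)\le k$ iff there are a linear order
$\prec$ on $\cL$ and samples $T(L)$ of size at most $k$, called
\emph{teaching sets}, such that each $L\in\cL$ is the $\prec$-greatest concept
consistent with $T(L)$. Allowing partial orders leads to the same number, and
$\PBTD$ does not increase when we pass to a subclass~\cite{GRSZ}.

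Two facts about finite classes will be needed. The powerset of a $k$-element
set has PBTD $k$, since its least preferred member must be labeled on all
points. Moreover, $\PBTD(\cL)\le\log_2|\cL|$: repeatedly choosing a minority
label isolates some concept, which is then made least preferred and removed
(cf.~\cite{DFSZ}).

\paragraph{Polynomial threshold sets.}
We write $[n]=\{1,\ldots,n\}$. A \emph{flat} is an affine subspace of $\R^d$.
It is \emph{rational} if it is the affine hull of rational points. The space
of real polynomials of degree at most $m$ on a flat $E$ is denoted by
$V_m(E)$. We put $V_m=V_m(\R^d)$, so that $\dim V_m=\binom{d+m}{m}$. For a
polynomial $w$, let
\[ L_w=\{x\in\R^d: w(x)\ge0\}\quad\mbox{and}\quad
   Z(w)=\{x\in\R^d: w(x)=0\}\enspace. \]
A zero of a polynomial is \emph{regular} if the gradient does not vanish
there. For a restriction $w|_E$, the gradient is taken within $E$. Define
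\[ \cP_{d,m}=\{L_w: w\in V_m\}\ ,\quad
   \cS_{d,m}=\{L_w: w\in V_m\mbox{ has only regular zeros}\}\enspace, \]
and let $\cE_d$ be the class of \emph{ellipsoids}, i.e., of images of the
closed unit ball under invertible affine maps. Throughout the paper, the
constants in $O$, $\Omega$ and $\Theta$ depend on $m$ only. Our main result
reads as follows.

\begin{theorem}\label{th:main}
Fix $m\ge2$ and let $r=\lfloor m/2\rfloor$. Then
\[ \PBTD(\cE_d)=d+1\ ,\quad \PBTD(\cS_{d,m})=\Theta(d^{r})\ ,\quad
   \PBTD(\cP_{d,m})=\Theta(d^{2r-1})\enspace. \]
\end{theorem}

\paragraph{Reduced and rigid polynomials.}
We call a polynomial \emph{reduced} if it is a non-zero constant times a
(possibly empty) product of pairwise non-proportional irreducible
polynomials, each of which takes both signs. Collecting the sign-changing
factors of odd multiplicity, we can write any polynomial $w\neq0$ as
\begin{equation}\label{eq:gf}
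w=gf\ \mbox{ with $g$ reduced and $f\ge0$ on $\R^d$, so that }\
L_w=L_g\cup Z(f)\enspace.
\end{equation}

\begin{lemma}\label{lem:reduced}
If $g$ is reduced and a polynomial $u$ vanishes at all regular zeros of $g$,
then $g$ divides $u$.
\end{lemma}

\begin{proof}
An irreducible real polynomial that takes both signs divides every polynomial
vanishing on its real zeros~\cite[Theorem~4.5.1]{BCR}. Let $p$ be an
irreducible factor of $g$ and choose $i$ with $\partial_ip\neq0$. Since
$u\,\partial_ig$ vanishes on $Z(g)$, it is divisible by $p$. As
$p^2\nmid g$, we have $p\nmid\partial_ig$. Hence $p\mid u$. \qed
\end{proof}

The next notion says that a polynomial can be recovered from the places where
it changes sign. It is a robust variant of the assumption made in~\cite{KZSC}.

\begin{definition}
Let $m\ge1$. A polynomial $w\in V_m$ is \emph{$m$-rigid} on a flat $E$ if
$w|_E$ has a regular zero and every $u\in V_m(E)$ that vanishes at all
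regular zeros of $w|_E$ is a scalar multiple of $w|_E$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Suppose that $w$ is $m$-rigid on $E$, and let $w'$ range over $V_m$.
\begin{enumerate}
\item[(a)] No non-zero $u\in V_{m-1}(E)$ vanishes at all regular zeros of
$w|_E$. In particular, $\deg w=m$.
\item[(b)] The polynomial $w$ is $m$-rigid on every flat that contains $E$.
\item[(c)] If $L_{w'}\cap E=L_w\cap E$, then $w'|_E$ is a positive multiple
of $w|_E$.
\item[(d)] If $w'|_E$ is sufficiently close to $w|_E$, then $w'$ is $m$-rigid
on $E$.
\item[(e)] $L_w$ is consistent with a sample $T$ of size at most
$2\dim V_m(E)$ such that $w'$ is $m$-rigid on $E$ whenever $L_{w'}$ is
consistent with $T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:core}
Every reduced polynomial of degree $m\ge1$ is $m$-rigid on some rational flat
of dimension $\min\{d,2m\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rigid}. We also record a
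consequence of the implicit function theorem.

\begin{remark}\label{rem:ift}
Let $E=\{t=0\}$ be a hyperplane in a flat $F$, where $t$ is an affine
function on $F$. Every regular zero of $w|_E$ is a limit of regular zeros of
$w|_F$ with $t>0$, and also a limit of regular zeros of $w|_F$ with $t<0$.
\end{remark}

\section{A Technique for Proving Lower Bounds}\label{sec:lower}

An infinite class need not have a least preferred concept, so the usual lower
bound argument has no starting point. We replace it with two steps. First,
Baire's theorem yields a region of the parameter space in which the student
prefers smaller concepts. Then, inside this region, we find a face of the
positive semidefinite cone on which several examples of every teaching set
are useless.

Let $\mathrm{Sym}_q$ be the space of real symmetric $(q\times q)$-matrices,
with a fixed norm. We write $A\le B$ (resp.\ $A<B$) if $B-A$ is positive
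semidefinite (resp.\ positive definite).

\begin{theorem}\label{th:baire}
Let $b:\cX\to\R$ and $\phi:\cX\to\R^q$ be arbitrary mappings. For
$A\in\mathrm{Sym}_q$, put
\[ w_A(x)=b(x)+\phi(x)^\top A\,\phi(x)\quad\mbox{and}\quad
   L_A=\{x\in\cX: w_A(x)\ge0\}\enspace. \]
Let $U\seq\mathrm{Sym}_q$ be a non-empty open set such that $L_A\neq L_B$ for
all distinct $A,B\in U$ with $A\le B$. Then $\PBTD(\{L_A:A\in U\})\ge q$.
\end{theorem}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Fix a linear order
$\prec$ and teaching sets $T(L_A)$ of size at most $k$. Call a point $x$
\emph{tight} for $A$ if $(x,+)\in T(L_A)$ and $w_A(x)=0$. At the other
examples in $T(L_A)$, the value of $w_A$ is non-zero, so their labels survive
small perturbations of $A$. Hence there is a number $\rho(A)>0$ such that,
for all $B\in U$,
\begin{equation}\label{eq:step}
\|B-A\|<\rho(A)\ \mbox{ and }\ w_B(x)\ge0\mbox{ for all $x$ tight for $A$}
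\ \Longrightarrow\ L_B\preceq L_A\enspace.
\end{equation}
The condition on the tight points holds in particular when $A\le B$.

\smallskip\noindent{\bf Step 1: a monotone region.}
By Baire's theorem, there is an $\varepsilon>0$ such that
$D=\{A\in U:\rho(A)>\varepsilon\}$ is dense in some open ball $U_1\seq U$. We
may assume that $U_1$ has diameter less than $\varepsilon$. Let $A,B\in U_1$
with $A<B$. The matrices $C\in U_1$ with $A<C<B$ and $\|C-A\|<\rho(A)$ form a
non-empty open set, so one of them lies in $D$. Two applications
of~(\ref{eq:step}) give $L_B\preceq L_C\preceq L_A$. Since $L_A\neq L_B$, we
obtain
\begin{equation}\label{eq:mono}
A,B\in U_1\ \mbox{ and }\ A<B\ \Longrightarrow\ L_B\prec L_A\enspace.
\end{equation}

\noindent{\bf Step 2: a face with forced examples.}
Fix $A_0\in U_1$ and let
\[ M=\{B\in U_1:\ B\le A_0\mbox{ and }L_B\preceq L_{A_0}\}\enspace. \]
This set contains $A_0$. Choose $B\in M$ so that the rank of $A_0-B$ is
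maximal. Let $K=\ker(A_0-B)$ and $j=\dim K$. By~(\ref{eq:mono}), the matrix
$A_0-B$ is not positive definite, so $j\ge1$.

We claim that every $C\in M$ with $\ker(A_0-C)=K$ has at least $j$ tight
points $x$ with $\phi(x)\in K$. Otherwise, some $u\in K\sm\{0\}$ is
orthogonal to $\phi(x)$ for all these points. For small $t>0$, consider
\[ C_t=C+t(A_0-C)-t^2uu^\top\in U_1\enspace. \]
Let $x$ be tight for $C$. If $\phi(x)\in K$, then $w_{C_t}(x)=0$. If
$\phi(x)\notin K$, then $\phi(x)^\top(A_0-C)\phi(x)>0$, and so $w_{C_t}(x)>0$
for small $t$. Thus $L_{C_t}\preceq L_C\preceq L_{A_0}$ by~(\ref{eq:step}).
But $A_0-C_t=(1-t)(A_0-C)+t^2uu^\top$ is positive semidefinite and has a
larger rank than $A_0-C$. This contradicts the choice of $B$ and proves the
claim. If $j=q$, the claim for $C=B$ already shows that $k\ge q$.

\smallskip\noindent{\bf Step 3: induction.}
Suppose that $j<q$. Write $A_0-B=R^\top R$, where $R$ is a
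$((q-j)\times q)$-matrix with kernel $K$. For $Y\in\mathrm{Sym}_{q-j}$, put
$C(Y)=B+R^\top YR$. Let $U'=\{Y:0<Y<\delta I\}$, where $0<\delta<1$ is so
small that $C(Y)\in U_1$ and $\|C(Y)-B\|<\rho(B)$ for all $Y\in U'$. For
these $Y$, we have $L_{C(Y)}\preceq L_B$ by~(\ref{eq:step}), and
$A_0-C(Y)=R^\top(I-Y)R$ is positive semidefinite with kernel $K$. By the
claim, $T(L_{C(Y)})$ contains at least $j$ examples $x$ with $R\phi(x)=0$.

All concepts of $\cL'=\{L_{C(Y)}:Y\in U'\}$ agree on such examples. Deleting
them leaves teaching sets for $\cL'$, whence $\PBTD(\cL')\le k-j$. On the
other hand, $\cL'$ satisfies the hypothesis of the theorem with
$(w_B,R\phi,U')$ in place of $(b,\phi,U)$. By induction, $k-j\ge q-j$. \qed
\end{proof}

\begin{corollary}\label{cor:lower}
For $r\ge1$ and $m\ge2r$, we have $\PBTD(\cS_{d,m})\ge\binom{d+r}{r}$.
Moreover, $\PBTD(\cE_d)=d+1$.
\end{corollary}

\begin{proof}
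The polynomial $w_0=\prod_{i=1}^r(i-\|x\|^2)$ is reduced, and hence
$2r$-rigid on $\R^d$ by Lemma~\ref{lem:reduced}. All its zeros are regular.
Both properties hold throughout a small open neighborhood $W$ of $w_0$ in
$V_{2r}$. For the first one, this is Lemma~\ref{lem:rigid}(d). For the second
one, it follows by compactness, because the leading form of $w_0$ is definite
and so the zeros stay in a fixed ball.

Let $b=0$, and let $\phi(x)$ list the $q=\binom{d+r}{r}$ monomials of degree
at most $r$. The linear map $A\mapsto w_A$ is onto $V_{2r}$, so
$U=\{A:w_A\in W\}$ is open and non-empty. If $A\le B$ are distinct members of
$U$, then $w_B-w_A$ is a non-zero sum of squares. It is not a scalar multiple
of $w_A$, which takes both signs. Thus $L_A\neq L_B$ by
Lemma~\ref{lem:rigid}(c), and Theorem~\ref{th:baire} yields the first
assertion. For $r=1$ and small $W$, all concepts involved are ellipsoids, so
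$\PBTD(\cE_d)\ge d+1$.

For the converse, let the student prefer ellipsoids of smaller volume. By
affine invariance, it suffices to teach the unit ball. We present the $d+1$
vertices of an inscribed regular simplex as positive examples. It is
classical~\cite{John} that the ball is the unique smallest ellipsoid
containing them. Indeed, if $\|Qv+p\|\le1$ for all vertices $v$, then
averaging the squares gives $\mathrm{tr}(Q^\top Q)/d+\|p\|^2\le1$. Hence
$|\det Q|\le1$, with equality only if $Q$ is orthogonal and $p=0$. \qed
\end{proof}

\section{Teaching in Stages}\label{sec:stages}

Like the protocol for halfspaces in~\cite{GRSZ}, our protocols convey the
target piece by piece. The following terminology keeps track of this.

\begin{definition}
A mapping $\kappa$ defined on $\cL$ can be \emph{announced at cost $k$} if
there are a linear order on its range and samples $T(L)$ of size at most $k$
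with the following property. Each $L\in\cL$ is consistent with $T(L)$, and
every $L'\in\cL$ consistent with $T(L)$ satisfies $\kappa(L')\le\kappa(L)$.
\end{definition}

Thus $\PBTD(\cL)\le k$ iff some injective mapping can be announced at cost
$k$. For a fixed set $Y\seq\cX$, the trace $L\mapsto L\cap Y$ can be
announced at cost $\PBTD(\{L\cap Y:L\in\cL\})$.

\begin{lemma}\label{lem:lex}
Suppose that $\kappa$ can be announced at cost $k$ and that, on every fiber
of $\kappa$, the mapping $\kappa'$ can be announced at cost $k'$. Then
$(\kappa,\kappa')$ can be announced at cost $k+k'$.
\end{lemma}

\begin{proof}
Order the pairs lexicographically, comparing second components by the order
that belongs to the fiber, and unite the two samples. A consistent concept
$L'$ either has $\kappa(L')<\kappa(L)$, or lies in the fiber of $L$ and has
$\kappa'(L')\le\kappa'(L)$. \qed
\end{proof}

We will use this lemma tacitly: once a value has been announced, we restrict
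the class to the concepts sharing that value, and the costs add up.

\section{Preference-based Teaching by Tangencies}\label{sec:tangency}

In this section, we show that $O(d^{m-1})$ examples always suffice. The idea
is that a nearest point of the target reveals a tangent hyperplane along with
a boundary point.

Let $x\in\R^d$ and $\nu\in\R^d\sm\{0\}$. A polynomial $u$ \emph{touches} the
pair $(x,\nu)$ if $u(x)=0$ and $\nabla u(x)\in\R\nu$. This is a linear
condition on $u$. For $a\ge1$ and $Y\seq\R^d$, let
\[ D_a(Y)=\{u\in V_a:\ u\mbox{ and }\nabla u\mbox{ vanish on }Y\}\enspace. \]
Such conditions may be highly dependent. Nevertheless, chains of them are
short.

\begin{lemma}\label{lem:chain}
Let $N=\dim V_{a-1}$, and let $(x_1,\nu_1),\ldots,(x_t,\nu_t)$ be given. For
$0\le j\le t$, let $D_j=D_a(\{x_1,\ldots,x_j\})$, and let $W_j$ be the space
of all $u\in V_a$ that touch the first $j$ pairs.
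\begin{enumerate}
\item[(a)] There are at most $N$ indices $j$ with $D_j\neq D_{j-1}$.
\item[(b)] If $W_j\neq W_{j-1}$ for all $j\in[t]$, then $t\le2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\in D_{j-1}\sm D_j$. The polynomials
$\partial_1u,\ldots,\partial_du$ and $au-x^\top\nabla u$ lie in $V_{a-1}$ and
vanish at $x_1,\ldots,x_{j-1}$. At least one of them does not vanish at
$x_j$. Picking such a polynomial for each of the indices in question gives a
linearly independent family in $V_{a-1}$.

(b) Let $\delta_j=\dim W_j-\dim D_j\ge0$, so that $\delta_0=0$. The space
$W_j\cap D_{j-1}$ has codimension at most $\delta_{j-1}$ in $W_j$, and $D_j$
has codimension at most $1$ in $W_j\cap D_{j-1}$. Hence
$\delta_j\le\delta_{j-1}+1$. If $D_j=D_{j-1}$, we even have
$\delta_j\le\delta_{j-1}-1$. By~(a), it follows that
$0\le\delta_t\le N-(t-N)$. \qed
\end{proof}

In Section~\ref{sec:all}, we will need that the cost for a product is
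governed by the degrees of its factors. We therefore prove the upper bound in
the following form.

\begin{theorem}\label{th:tangency}
Let $a\ge1$ and $2\lfloor m/2\rfloor\le a\le m$. The class
\[ \cB=\{L_w:\ w=w_1w_2\in V_m\sm\{0\}\mbox{ with }w_1,w_2\in V_a\} \]
satisfies $\PBTD(\cB)=O(d^{a-1})$. In particular,
$\PBTD(\cP_{d,m})=O(d^{m-1})$ for every $m\ge1$.
\end{theorem}

\begin{proof}
The second assertion is the case $a=m$; note that $L_0=L_1$. Let
$N=\dim V_{a-1}=O(d^{a-1})$.

\smallskip\noindent{\bf Stage 1: confining the boundary.}
This stage runs in rounds. After $k$ rounds, pairs
$(x_1,\nu_1),\ldots,(x_k,\nu_k)$ have been announced. For $I\seq[k]$, let
$W_I$ be the space of all $u\in V_a$ that touch $(x_i,\nu_i)$ for every
$i\in I$. Whenever $W_I\neq\{0\}$, fix a non-zero $u_I\in W_I$ that depends
only on $W_I$. Let $h$ be the product of all these $u_I$, and let $H=Z(h)$.
Then $h\neq0$ and $\deg h\le a2^k$.

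Fix an enumeration of the closed balls with rational center and positive
rational radius. Such a ball is \emph{usable} for $L$ if it is disjoint from
$H$, meets $L$, and has its center outside $L$. Let $\kappa(L)$ be the index
of the first usable ball, or $\infty$ if there is none. We can announce
$\kappa$ at cost $2$. For finite $\kappa(L)$, present the center as a
negative example and a point of $L$ in the ball as a positive one. The ball
is then usable for every consistent $L'$, so $\kappa(L')\le\kappa(L)$. For
$\kappa(L)=\infty$, no example is needed, and the stage ends.

Otherwise, let $p$ be the center of the announced ball. Order the points of
$\R^d$ by their distance from $p$, breaking ties lexicographically. The
closed set $L$ has a least point $x_{k+1}$ in this order. It is announced by
the single example $(x_{k+1},+)$. Put $\nu_{k+1}=x_{k+1}-p$. This completes
the round. Note that $x_{k+1}\notin H$.

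To bound the number of rounds, write $L=L_{w_1w_2}$. The product $w_1w_2$ is
negative on the open ball of radius $\|\nu_{k+1}\|$ around $p$, and it
vanishes at $x_{k+1}$. Hence one of the factors has a constant sign on this
ball and vanishes at $x_{k+1}$. By the Lagrange multiplier rule, this factor
touches $(x_{k+1},\nu_{k+1})$, and we charge the round to it. Let $I$ be the
set of earlier rounds charged to the same factor. Then $W_I$ contains this
factor, so $u_I$ is defined, and $u_I(x_{k+1})\neq0$ because
$x_{k+1}\notin H$. Thus $W_{I\cup\{k+1\}}\neq W_I$. By
Lemma~\ref{lem:chain}(b), each factor is charged at most $2N$ times. The
stage therefore ends after $k\le4N$ rounds, at a cost of $O(N)$.

At that time, no ball is usable, which implies $\partial L\seq H$. Indeed, a
boundary point outside $H$ would have rational points of the open set
$\R^d\sm L$ arbitrarily close to it, and these would be centers of usable
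balls.

\smallskip\noindent{\bf Stage 2: the sign-changing part.}
Write $L=L_w$ with $w=gf\in V_m$ as in~(\ref{eq:gf}). Since $\{f>0\}$ is
dense, every point of $L$ in the closure of $\{g<0\}$ belongs to
$\partial L$, and hence to $H$. This applies to the regular zeros of $g$ and
to the points of $L\sm L_g$. By Lemma~\ref{lem:reduced}, $g$ divides $h$. It
also follows that
\[ L\sm H=\{g>0\}\sm H\enspace. \]
Up to positive scalars, $h$ has at most $2(a2^{4N}+1)^m$ divisors of degree
at most $m$. The trace $L\sm H$ thus takes $2^{O(N)}$ values and can be
announced at cost $O(N)$.

This trace determines $L_g$. For if two reduced divisors $g,g'$ of $h$ have
the same sign outside $H$, then $gg'\ge0$ everywhere. Each of them then
vanishes at the regular zeros of the other, and Lemma~\ref{lem:reduced} shows
that $g'$ is a positive multiple of $g$.

\smallskip\noindent{\bf Stage 3: the remaining zeros.}
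All remaining concepts have the form $L=L_g\cup Z(f)$ with the same set
$L_g$. A non-negative polynomial has even degree, so
$\deg f\le2\lfloor m/2\rfloor\le a$. By Lemma~\ref{lem:chain}(a), a greedy
choice produces a set $Y\seq L\sm L_g$ with $|Y|\le N$ and
$D_a(Y)=D_a(L\sm L_g)$. Suppose that $L'=L_g\cup Z(f')$ contains $Y$. Zeros
of a non-negative polynomial are critical points, so $f'\in D_a(Y)$. Thus
$f'$ vanishes on $L\sm L_g$, and $L'\supseteq L$. In the terminology
of~\cite{GRSZ}, $Y$ is a spanning set. It teaches $L$ to a student who
prefers subsets. \qed
\end{proof}

\section{Preference-based Teaching of Smooth Threshold Sets}\label{sec:smooth}

We now go below the parameter count. If an example revealed the \emph{value}
$w(z)$, then one example would be enough: well-order the polynomials so that
each has fewer than continuum many predecessors, and choose a point $z$ at
which the target differs from all of them. This way of avoiding fewer than
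continuum many obstructions is classical and goes back at least to
Mazurkiewicz~\cite{Maz}. Our examples, however, supply only inequalities, and
Corollary~\ref{cor:lower} shows that the difference matters. The main point
of this section is that inequalities do force equalities, once the target is
known on sufficiently many flats.

Put $c=\min\{d,2m\}$ and
\[ \cR_{d,m}=\{L_w:\ w\in V_m\mbox{ is $m$-rigid on some rational flat of
   dimension }c\}\enspace. \]
By parts (b) and (c) of Lemma~\ref{lem:rigid}, a concept in $\cR_{d,m}$
determines its polynomial in $V_m$ up to a positive scalar.

\begin{theorem}\label{th:rigid}
For $m\ge2$ and $r=\lfloor m/2\rfloor$, we have $\PBTD(\cR_{d,m})=O(d^r)$.
\end{theorem}

\begin{proof}
{\bf Stage 1: a common flat.}
Enumerate the rational flats of dimension $c$, and let $\kappa(L_w)$ be the
index of the first one on which $w$ is $m$-rigid. By
Lemma~\ref{lem:rigid}(e), $\kappa$ can be announced at cost $O(1)$. Let $P$
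be the announced flat. We fix a norm on $V_m(P)$ and scale all remaining
polynomials so that $w|_P$ has norm $1$. Let $n=d-c$, and choose affine
coordinates $(\xi,y)\in\R^c\times\R^n$ in which $P=\{y=0\}$. For $J\seq[n]$,
define
\[ E_J=\{(\xi,y):\ y_i=0\mbox{ for all }i\notin J\}\enspace. \]
By Lemma~\ref{lem:rigid}(b), all remaining polynomials are $m$-rigid on every
flat containing $P$.

\smallskip\noindent{\bf Stage 2: small flats.}
For each of the $O(d^r)$ sets $J$ with $|J|\le r$, we announce $L\cap E_J$.
Since $\dim E_J\le3m$, Theorem~\ref{th:tangency} bounds the cost of each
announcement by $O(1)$. By Lemma~\ref{lem:rigid}(c) and our scaling, this
fixes the polynomial $w|_{E_J}$. If $n=0$, we are done.

\smallskip\noindent{\bf Stage 3: merging.}
We first establish the following assertion.
\begin{itemize}
\item[(M)] Let $J$ be the disjoint union of non-empty sets $J_1,\ldots,J_s$,
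where $r<s\le2r$. If the restriction of $w$ to $E_{J\sm J_i}$ has been fixed
for every $i\in[s]$, then $w|_{E_J}$ can be announced at cost $O(1)$,
regardless of the size of $J$.
\end{itemize}
Well-order $V_m(E_J)$ so that each element has fewer than $|\R|$
predecessors. Earlier elements are preferred, i.e., the announcement uses the
reverse order. Let $w$ be the target. In the coordinates of $E_J$, consider
the curve $\tau\mapsto(\tau,\tau^{m+1},\tau^{(m+1)^2},\ldots)$. It turns
distinct monomials of degree at most $m$ into distinct powers of $\tau$.
Every predecessor of $w|_{E_J}$ therefore agrees with $w$ at only finitely
many points of the curve. Consequently, there is a point $z\in E_J$, with all
its coordinates in $E_J$ non-zero, such that
\begin{equation}\label{eq:z}
u(z)\neq w(z)\ \mbox{ for every predecessor $u$ of $w|_{E_J}$}\enspace.
\end{equation}
Write the $y$-part of $z$ as $z_1+\cdots+z_s$, where $z_i\neq0$ is supported
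on $J_i$. The flat
\[ F=\{(\xi,\,t_1z_1+\cdots+t_sz_s):\ \xi\in\R^c,\ t\in\R^s\} \]
contains $z$ and has dimension at most $3m$. Its hyperplanes $F_i=\{t_i=0\}$
satisfy $P\seq F_i\seq E_{J\sm J_i}$. For every remaining polynomial $w'$,
the difference $(w'-w)|_F$ thus lies in
\[ W=\{v\in V_m(F):\ v\mbox{ vanishes on }F_1\cup\cdots\cup F_s\}\enspace. \]

We claim that no non-zero $v\in W$ is non-negative on $Z(w)\cap F$. Let
$v\in W$ be non-negative there. Fix $i$ and write $v=t_iu$ with
$\deg u\le m-1$. On $Z(w)\cap F$, we have $u\ge0$ where $t_i>0$, and $u\le0$
where $t_i<0$. By Remark~\ref{rem:ift}, $u$ vanishes at all regular zeros of
$w|_{F_i}$. Lemma~\ref{lem:rigid}(a) now gives $u|_{F_i}=0$, so $t_i^2$
divides $v$. As this holds for every $i$, the polynomial $v$ is divisible by
$(t_1\cdots t_s)^2$, which has degree $2s\ge2r+2>m$. Hence $v=0$, as claimed.

Consider the convex cone in the dual space $W^*$ that is generated by the
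evaluations at the points of $Z(w)\cap F$. By the claim and the separation
theorem, it is dense in $W^*$. Being convex, it equals $W^*$. Apply
Carath\'eodory's theorem to the elements of a basis of $W^*$ and to their
negatives. This yields a set $Y\seq Z(w)\cap F$ of size at most
$2(\dim W)^2=O(1)$ whose evaluations still generate $W^*$ as a cone.

The teacher presents the points of $Y$ as positive examples. If a remaining
concept $L_{w'}$ is consistent with them, then $w'-w\ge0$ on $Y$, which
forces $(w'-w)|_F=0$. In particular, $w'(z)=w(z)$. By~(\ref{eq:z}),
$w'|_{E_J}$ is not a predecessor of $w|_{E_J}$. This proves (M).

It remains to schedule the merges. Let $\lambda=\lceil\log_2n\rceil$. For
$\ell=0,\ldots,\lambda$, cut $[n]$ into consecutive \emph{blocks of level
$\ell$}, all of length $2^\ell$ except possibly the last one. There are at
most $2^{\lambda-\ell}$ of them. We arrange, by induction on $\ell$, that
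$w|_{E_J}$ is fixed whenever $J$ is a union of at most $r$ blocks of level
$\ell$. For $\ell=0$, this was done in Stage~2. For $\ell\ge1$, such a set
$J$ consists of at most $2r$ blocks of level $\ell-1$. We apply (M) to all
unions of $s$ of these blocks, successively for $s=r+1,r+2,\ldots$ After at
most $4^r$ applications, $w|_{E_J}$ is fixed. The total number of
applications is at most
\[ 4^r\sum_{\ell=1}^{\lambda}2^{(\lambda-\ell)r}\le4^r(2n)^r=O(d^r)\enspace. \]
At level $\lambda$, the set $[n]$ is a single block, so $w$ itself has been
announced. \qed
\end{proof}

\begin{corollary}\label{cor:smooth}
For $m\ge2$, we have $\PBTD(\cS_{d,m})=\Theta(d^{\lfloor m/2\rfloor})$.
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. Let $w\in V_m$ have only
regular zeros, and write $w=gf$ as in~(\ref{eq:gf}). A zero of $f$ would be a
singular zero of $w$, so $L_w=L_g$. Let $j=\deg g$. If $j\ge1$, then
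$L_w\in\cR_{d,j}$ by Lemma~\ref{lem:core}, and parts (a) and (e) of
Lemma~\ref{lem:rigid} provide $O(1)$ examples that exclude all concepts of
$\cP_{d,j-1}$. Hence $j$ depends only on the concept and, with smaller values
preferred, can be announced at cost $O(1)$. For $j=0$, only two concepts
remain. For $j=1$ we apply Theorem~\ref{th:tangency}, and for $j\ge2$ we
apply Theorem~\ref{th:rigid}. \qed
\end{proof}

The next two results explain why neither bound in Corollary~\ref{cor:smooth}
could have been obtained by the more familiar methods.

\begin{proposition}
Every countable subclass of $\cS_{d,m}$ has a PBTD of $O(1)$.
\end{proposition}

\begin{proof}
Announce $j$ as in the preceding proof. We may then assume that all concepts
are given by reduced polynomials of the same degree $j\ge1$. Enumerate them
and prefer earlier ones. Let $g$ be the target and $p$ one of its irreducible
factors. Multiply $g/p$ by the finitely many earlier polynomials that are not
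divisible by $p$. By Lemma~\ref{lem:reduced}, the product is non-zero at some
regular zero $x$ of $p$. Two points close to $x$ at which $g$ has opposite
signs exclude all these earlier polynomials. Doing this for every $p$ takes
at most $2m$ examples. An earlier polynomial that is divisible by every $p$
is a negative multiple of $g$, and it is excluded too. \qed
\end{proof}

\begin{proposition}\label{prop:continuous}
Let $U\seq V_m$ be a non-empty open set of polynomials that are $m$-rigid on
$\R^d$. Suppose that the class $\{L_w:w\in U\}$ has, for some preference
order, teaching sets $T(L_w)=\{(x_i(w),\sigma_i):i\in[k]\}$ with fixed labels
$\sigma_i$ and continuous mappings $x_i:U\to\R^d$. Then
$kd\ge\binom{d+m}{m}-1$, so that $k=\Omega(d^{m-1})$.
\end{proposition}

\begin{proof}
Intersect $U$ with an affine hyperplane that meets $U$ and avoids $0$. By
Lemma~\ref{lem:rigid}(c), distinct polynomials in the intersection define
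distinct concepts, which must have distinct teaching sets. We obtain a
continuous injection from a non-empty open subset of $\R^{\dim V_m-1}$ into
$\R^{kd}$. The assertion follows from invariance of domain. \qed
\end{proof}

\section{Preference-based Teaching of Arbitrary Threshold Sets}\label{sec:all}

From degree $4$ on, singular concepts are harder to teach than smooth ones.
The construction below combines the constant-weight codes of Graham and
Sloane~\cite{GS} with Hilbert's method of perturbing a non-negative
polynomial that has non-degenerate zeros (see~\cite[Lemma~2.1]{BIK}).

\begin{lemma}\label{lem:powerset}
Let $e\ge4$ be even and $d\ge e$. Then $\cP_{d,e}$ contains the powerset of a
set of at least $\binom{d}{e}/d$ points. Hence
$\PBTD(\cP_{d,e})\ge\binom{d}{e}/d$.
\end{lemma}

\begin{proof}
Classify the $e$-element subsets of $[d]$ by the sum of their elements modulo
$d$, and let $\mathcal{A}$ be a largest class. Then
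$|\mathcal{A}|\ge\binom{d}{e}/d$, and $|A\sm B|\ge2$ for distinct
$A,B\in\mathcal{A}$. Let $1_A$ denote the indicator vector of $A$. For an
arbitrary subfamily $\mathcal{A}'\seq\mathcal{A}$, define
\begin{align*}
f(x)&=(1+\|x\|^2)^{(e-4)/2}\Big(\sum_{i=1}^dx_i^2(1-x_i)^2
      +\Big(\sum_{i=1}^dx_i-e\Big)^2\Big)\enspace,\\
v(x)&=1+\frac{\|x\|^2-e}{2}-\sum_{A\in\mathcal{A}'}\prod_{i\in A}x_i\enspace.
\end{align*}
The polynomial $f$ is non-negative of degree $e$. Its zeros are the vectors
$1_B$ with $|B|=e$, and its Hessian is positive definite at each of them.

If $|B|=e$ and $B\notin\mathcal{A}'$, then $v(1_B)=1$. If
$B\in\mathcal{A}'$, then $v(1_B)=0$ and $\nabla v(1_B)=0$. To see the latter,
note that $\|x\|^2/2$ and $\prod_{i\in B}x_i$ both have gradient $1_B$ at
$1_B$, while each other monomial in the sum has at least two vanishing
factors. In this case, $|v|/f$ is bounded in a punctured neighborhood of
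$1_B$. It is also bounded outside any neighborhood of $Z(f)$, because $f$
grows like $\|x\|^e$. For a sufficiently large constant $\mu$, the polynomial
$\mu f+v$ is therefore non-negative with zero set $\{1_A:A\in\mathcal{A}'\}$.
This set equals $L_{-\mu f-v}$. \qed
\end{proof}

\begin{theorem}\label{th:all}
For $m\ge2$ and $r=\lfloor m/2\rfloor$, we have
$\PBTD(\cP_{d,m})=\Theta(d^{2r-1})$.
\end{theorem}

\begin{proof}
Since $\cP_{d,2r}\seq\cP_{d,m}$, the lower bound follows from
Corollary~\ref{cor:lower} if $r=1$, and from Lemma~\ref{lem:powerset} if
$r\ge2$. For even $m$, the upper bound is Theorem~\ref{th:tangency}.

Let $m=2r+1$. By Lemma~\ref{lem:rigid}(e), every concept in $\cR_{d,m}$ can
be distinguished from all concepts in $\cP_{d,m}\sm\cR_{d,m}$ by $O(1)$
examples. We may thus announce at cost $O(1)$ whether the target lies in
$\cR_{d,m}$. If it does, then $O(d^r)$ further examples suffice by
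Theorem~\ref{th:rigid}, and $r\le2r-1$.

Suppose that the target $L_w$, with $w\in V_m\sm\{0\}$, does not lie in
$\cR_{d,m}$. A polynomial of odd degree takes both signs. If $w$ were
irreducible of degree $m$, it would therefore be reduced, and
Lemma~\ref{lem:core} would place $L_w$ in $\cR_{d,m}$. So $w$ is a product of
two polynomials of degree at most $2r$, one of which may be constant.
Theorem~\ref{th:tangency} with $a=2r$ shows that $O(d^{2r-1})$ further
examples suffice. \qed
\end{proof}

Corollaries~\ref{cor:lower} and~\ref{cor:smooth} and Theorem~\ref{th:all}
together prove Theorem~\ref{th:main}.

\section{Conclusions}

The number of parameters does not determine the PBTD of polynomial threshold
sets. The obstacles to teaching come from non-negative polynomials. Sums of
squares account for the exponent $\lfloor m/2\rfloor$ in the smooth case, and
zero sets of non-negative polynomials account for the exponent
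$2\lfloor m/2\rfloor-1$ in general. Raising an even degree by one creates no
new non-negative polynomials, and it leaves both exponents unchanged.

We have not optimized the dependence of the constants on $m$. We also leave
open whether the well-ordering in Theorem~\ref{th:rigid} can be avoided.
Proposition~\ref{prop:continuous} rules out continuous teachers, but we do
not know whether a Borel measurable teacher can teach cubics with $o(d^2)$
examples.

\appendix

\section{Proofs of Lemmas~\ref{lem:rigid} and~\ref{lem:core}}\label{app:rigid}

\subsection{Proof of Lemma~\ref{lem:rigid}}

Since $w|_E$ has a regular zero, $E$ has positive dimension and $w$ takes
both signs on $E$.

\smallskip\noindent(a)
Suppose that such a polynomial $u$ exists, and let $t$ be a non-constant
affine function on $E$. Then $u$ and $tu$ are linearly independent members of
$V_m(E)$ that vanish at all regular zeros of $w|_E$. This contradicts
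rigidity.

\smallskip\noindent(b)
By induction, it suffices to treat a flat $F$ in which $E=\{t=0\}$ is a
hyperplane. Regular zeros of $w|_E$ are regular zeros of $w|_F$. Let
$u\in V_m(F)$ vanish at all regular zeros of $w|_F$. After subtracting a
multiple of $w|_F$, we may assume that $u|_E=0$. If $u\neq0$, write
$u=t^ku'$ with $k\ge1$ and $u'|_E\neq0$. Then $u'$ has degree less than $m$
and vanishes at the regular zeros of $w|_F$ outside $E$. By
Remark~\ref{rem:ift}, it vanishes at the regular zeros of $w|_E$, contrary
to~(a).

\smallskip\noindent(c)
Each regular zero of $w|_E$ lies on the boundary, relative to $E$, of the set
$L_w\cap E=L_{w'}\cap E$. It is therefore a zero of $w'$, and so $w'|_E$ is a
multiple of $w|_E$. The factor is positive because $w'$ is negative at those
points of $E$ at which $w$ is negative.

\smallskip\noindent(d)
Let $N=\dim V_m(E)\ge2$. By linear algebra, $w$ is $m$-rigid on $E$ iff
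$w|_E$ has regular zeros $x_1,\ldots,x_{N-1}$ whose evaluation functionals on
$V_m(E)$ are linearly independent. If $w'|_E$ is close to $w|_E$, then it has
regular zeros close to these points, by the implicit function theorem. Their
evaluation functionals are still independent.

\smallskip\noindent(e)
Take $x_1,\ldots,x_{N-1}$ as in (d), and a point $x_0\in E$ with $w(x_0)<0$.
For $k\ge1$, let the sample $T_k$ consist of $(x_0,-)$ and, for each
$i\in[N-1]$, of one positive and one negative example for $L_w$ that lie in
$E$ within distance $1/k$ of $x_i$. Suppose that no $T_k$ has the required
property. Then there are polynomials $w_k\in V_m$, none of them $m$-rigid on
$E$, such that $L_{w_k}$ is consistent with $T_k$. Since $w_k(x_0)<0$, we may
scale $w_k|_E$ to norm $1$ and pass to a subsequence that converges to some
$u\neq0$. By the intermediate value theorem, $w_k|_E$ has a zero within
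distance $1/k$ of each of $x_1,\ldots,x_{N-1}$. Hence $u$ vanishes at these
points, and $u(x_0)\le0$. So $u$ is a positive multiple of $w|_E$. Rigidity
is invariant under non-zero scaling, and thus (d) shows that $w_k$ is
$m$-rigid on $E$ for large $k$ in the subsequence, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

By Lemma~\ref{lem:reduced}, applied within a flat $E$, a polynomial in $V_m$
is $m$-rigid on $E$ as soon as its restriction to $E$ is reduced of degree
$m$. (The choice $u=1$ in that lemma shows that regular zeros exist.) For
$d\le2m$, we may therefore take $E=\R^d$.

Let $d>c=2m$, and let $p_1,\ldots,p_t$ be the irreducible factors of the
given polynomial, so that $t\le m$. Each $p_i$ is irreducible over
$\mathbb{C}$. Otherwise, it would be a real multiple of a product of two
complex conjugate polynomials and could not take both signs. We use Bertini's
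theorem~\cite[Th\'eor\`eme~6.3]{Jou} in the following form: if
$p\in\mathbb{C}[x_1,\ldots,x_d]$ is irreducible and $2\le c\le d$, then
$p\circ\alpha$ is irreducible of degree $\deg p$ for all affine maps
$\alpha:\mathbb{C}^c\to\mathbb{C}^d$ in a non-empty Zariski-open set. After
shrinking this set, we may also assume that $\alpha$ is injective and that
the polynomials $p_i\circ\alpha$ are pairwise non-proportional. The real
affine maps with all these properties thus contain a dense open set in the
Euclidean topology.

For each $i$, pick two real points at which $p_i$ has opposite signs. These
at most $2m$ points lie in a flat of dimension $c$. Hence the real affine
maps $\alpha$ for which every $p_i\circ\alpha$ takes both signs form a
non-empty open set. The intersection of the two open sets contains a map with
rational coefficients. On its image, the given polynomial restricts to a
reduced polynomial of degree $m$. \qed

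\end{document}
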